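# Curved Frontiers of Conic Extensions of Polynomial Cone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannessi's theorem of the alternative for cone functions rests on the convexity of the conic extension of their image. We determine how far this property can be strengthened for polynomial cone functions on a whole Euclidean space, along analytic semialgebraic pieces of the frontier which have nonzero curvature and an open convex cone of normals. The other nonsingular real points of the algebraic hypersurface through such a piece must lie below its tangent hyperplanes, must have none of its normals, and must not accumulate on it. Conversely, under these three conditions, every compact part of the piece is produced by a polynomial map whose corresponding scalarizations are concave. In particular, an arc of a circle never occurs, whatever the degree and the number of variables, while the round end of a pear-shaped quartic does.

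**Key Words.** Theorems of the alternative, image space, cone functions, convex polynomials, perturbation functions, real algebraic hypersurfaces.

## 1. Setting and Main Result

Let $\nu\ge2$, let $C\subset\mathbb R^\nu$ be a closed convex cone with polar $C^*=\{\lambda:\langle\lambda,h\rangle\ge0,\ \forall h\in C\}$, and let $F:\mathbb R^n\to\mathbb R^\nu$ be a polynomial map. In the terminology of Giannessi (Ref. 1), $F$ is a *$C$-function* iff $\langle\lambda,F\rangle$ is concave for every $\lambda\in C^*$. The *conic extension* of its image is

$$\mathscr E=F(\mathbb R^n)-C.$$

Lemma 3.1 of Ref. 1 states that $\mathscr E$ is convex when $F$ is a $C$-function, and the theorem of the alternative follows by separation. If arbitrary convex domains are allowed, nothing can be added to that lemma: take the identity map on the desired set. We ask what can be added for polynomials on the whole space. The answer is expressed through the support function of $\mathscr E$, which is, up to sign, the Lagrangian dual function.

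**Definition 1.1.** Let $\Omega\subset\mathbb R^\nu\setminus\{0\}$ be a nonempty open convex cone. A function $\sigma:\Omega\to\mathbb R$ is *admissible* iff it is convex, positively homogeneous of degree one, analytic and semialgebraic, and its Hessian has rank $\nu-1$ everywhere. A polynomial map $F$ *realizes* $\sigma$ on $\Lambda\subseteq\Omega$ iff

$$\langle\lambda,F\rangle\ \text{is concave on }\mathbb R^n,\qquad \sup_x\langle\lambda,F(x)\rangle=\sigma(\lambda),\qquad\forall\lambda\in\Lambda. \tag{1}$$

Suppose that the frontier of a convex set contains an analytic semialgebraic hypersurface with nonzero Gaussian curvature. Local inversion of the Gauss map shows that its support function is admissible on a small cone of normals. The piece of frontier is recovered as

$$\Sigma=\nabla\sigma(\Omega).$$

Since $\Omega$ is connected and $\sigma$ is analytic, the polynomials vanishing on $\Sigma$ form a prime ideal. Since $\Sigma$ is semialgebraic of dimension $\nu-1$, this ideal is generated by one irreducible polynomial $P$. Put

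$$\mathscr V=\{h\in\mathbb R^\nu:P(h)=0,\ \nabla P(h)\ne0\},\qquad \mathscr R=\mathscr V\setminus\Sigma .$$

A point $h\in\mathscr V$ *has normal* $\lambda$ iff $\nabla P(h)$ is a multiple of $\lambda$. Consider the following conditions on the remainder $\mathscr R$:

$$\langle\lambda,h\rangle\le\sigma(\lambda),\qquad\forall h\in\mathscr R,\ \forall\lambda\in\Omega; \tag{2a}$$

$$\text{no point of }\mathscr R\text{ has a normal in }\Omega; \tag{2b}$$

$$\Sigma\cap\operatorname{cl}\mathscr R=\varnothing. \tag{2c}$$

**Theorem 1.1.** Let $\sigma$ be admissible on $\Omega$.

(i) If a polynomial map realizes $\sigma$ on $\Omega$, then (2) holds.

(ii) If (2) holds and $\Lambda\subset\Omega$ is compact, then some polynomial map $F$, in sufficiently many variables, realizes $\sigma$ on $\Lambda$. Moreover, $\langle\lambda,F\rangle$ can be taken strongly concave for all $\lambda\in\Lambda$.

(iii) Condition (2) is necessary and sufficient for $\sigma$ to be realizable on every compact subset of $\Omega$.

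Part (iii) follows from (ii) and from (i) applied to small subcones of $\Omega$, since $P$ is the same for all of them. Part (i) is proved in Section 2 by a parity argument. Part (ii) occupies Sections 3–6. Section 7 shows that none of the three conditions can be dropped, and that the compactness of $\Lambda$ cannot be dropped either.

The closest earlier work known to me is the following. Optimal value functions of polynomial problems are algebraic and are described by dual varieties (Ref. 2), and the generic algebraic degrees are known (Ref. 3). For polynomial vector problems, the geometry of $\mathscr E$ and its semidefinite representations are studied in Ref. 4. The frontiers arising from two convex quadratics are studied in Ref. 5. Kiselman (Ref. 6) treats the smoothness of projections of smooth convex bodies. The inverse problem for polynomial images, without concavity, is solved for convex polyhedra in Ref. 7. I know of no earlier description of the curved frontiers which concave polynomials can produce.

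We fix some conventions. After a linear change of coordinates, $\lambda_1>0$ on $\Omega$. Put $\Omega_1=\{\lambda\in\Omega:\lambda_1=1\}$. The restriction of $\sigma$ to $\Omega_1$ has positive definite Hessian. Hence $\nabla\sigma$ is a diffeomorphism of $\Omega_1$ onto $\Sigma$, and the tangent space of $\Sigma$ at $\nabla\sigma(\lambda)$ is $\lambda^\perp$. Thus, (2b) says that

$$h\in\mathscr V\text{ has normal }\lambda\in\Omega\ \Rightarrow\ h=\nabla\sigma(\lambda). \tag{3}$$

Differentiation at a minimum point gives

$$\langle\cdot,h\rangle\le\sigma\text{ on }\Omega,\quad\langle\lambda,h\rangle=\sigma(\lambda),\quad\lambda\in\Omega\ \Rightarrow\ h=\nabla\sigma(\lambda). \tag{4}$$

A polynomial not divisible by $P$ is nonzero on a dense subset of $\mathscr V$, because its common zeros with $P$ have dimension at most $\nu-2$.

Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. A *regular* function on a set is a quotient of polynomials whose denominator has no zero there. Basic facts on semialgebraic sets are taken from Ref. 8.

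## 2. Necessity

We use the theorem of Belousov and Klatte (Ref. 9): a convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.

**Proof of Theorem 1.1(i).** Write $L_\lambda=\langle\lambda,F\rangle$. For $\lambda\in\Omega$, this function attains its maximum.

Suppose that it has two maximum points. Then it is constant on the line through them and, being concave, on all parallel lines. Given $\mu\in\Omega$, we have $L_\lambda=\varepsilon L_\mu+L_{\lambda-\varepsilon\mu}$, with $\lambda-\varepsilon\mu\in\Omega$ for small $\varepsilon>0$. So $L_\mu$ is affine on those lines. Being bounded above, it is constant on them. Hence $F$ is constant on them, and one variable can be deleted.

We may therefore assume that $L_\lambda$ has exactly one real stationary point $x(\lambda)$, for every $\lambda\in\Omega$. By (4),

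$$F(x(\lambda))=\nabla\sigma(\lambda).$$

The semialgebraic map $x(\cdot)$ is analytic on some ball $U\subset\Omega_1$. Inside the field of meromorphic functions on $U$, consider

$$K_0=\mathbb R(\lambda_2,\dots,\lambda_\nu),\qquad K_1=\mathbb R(\nabla\sigma),\qquad K_2=K_0(x(\lambda)).$$

Here $K_1$ is the field of fractions of $\mathbb R[h]/(P)$, and $\lambda_i=\partial_iP/\partial_1P$ in it. Thus $K_0\subseteq K_1\subseteq K_2$, and these extensions are finite.

Choose a real linear form $\ell$ such that $\ell(x(\lambda))$ generates $K_2$ over $K_0$, and let $Q(T)$ be its minimal polynomial. There is $X(T)\in K_0[T]^n$ with $x(\lambda)=X(\ell(x(\lambda)))$. Then

$$\lambda^{\mathsf T}DF(X(T))\equiv0,\qquad \ell(X(T))\equiv T\pmod Q .$$

For generic $\lambda\in U$, these identities can be specialized, and $Q$ has simple roots. A real root $T$ gives a real stationary point $X(T)$, so that $T=\ell(x(\lambda))$. Hence $Q$ has exactly one real root, and its degree is odd. Consequently, $[K_2:K_1]$ is odd.

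Let $Q_1$ be the minimal polynomial of the same element over $K_1$. In $K_1[T]$, we have

$$F(X(T))\equiv h,\qquad\nabla P(h)^{\mathsf T}DF(X(T))\equiv0\pmod{Q_1}.$$

These identities can be specialized at all $h$ in a dense subset $\mathscr V'$ of $\mathscr V$. The specialized $Q_1$ has odd degree, and so it has a real root. We obtain

$$\forall h\in\mathscr V',\ \exists x\in\mathbb R^n:\qquad F(x)=h,\quad\nabla P(h)^{\mathsf T}DF(x)=0. \tag{5}$$

The first equality and density give (2a). If $h\in\mathscr V'$ has normal $\lambda\in\Omega$, then (5) gives $x=x(\lambda)$ and $h=\nabla\sigma(\lambda)$. Having a normal in $\Omega$ is an open condition on $\mathscr V$. So density gives (3), that is, (2b).

To prove (2c), fix $\lambda\in\Omega$. If $\mu^{\mathsf T}DF(x(\lambda))=0$, then $x(\lambda+t\mu)=x(\lambda)$ for small $t$. Hence $\nabla^2\sigma(\lambda)\mu=0$, and $\mu$ is a multiple of $\lambda$.

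Now let $h\in\mathscr V'$ tend to $\nabla\sigma(\lambda)$. The points $x$ in (5) form a maximizing sequence of a concave function with a unique maximum point, and so they tend to $x(\lambda)$. By the preceding paragraph, the normal line at $h$ tends to $\mathbb R\lambda$. By density, the same is true for $h\in\mathscr V$. Thus all points of $\mathscr V$ near $\nabla\sigma(\lambda)$ have a normal in $\Omega$, and they belong to $\Sigma$ by (2b). □

## 3. A Compact Model of the Hypersurface

From here to the end of Section 6, assume (2) and fix $\Lambda$. By (5), a realization has to account for all of $\mathscr V$, including its behaviour at infinity. We first build a polynomial map which has the right stationary values and is convex far from the origin. We then correct it on a bounded set by smooth functions, and finally return to polynomials.

Choose polyhedral cones $C_1,C_2$ with nonempty interior such that

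$$\Lambda\subset\operatorname{int}C_1,\qquad C_1\setminus\{0\}\subset\operatorname{int}C_2,\qquad C_2\setminus\{0\}\subset\Omega.$$

Let $M$ be a $\nu\times l$ matrix whose columns are nonzero and generate $C_1^*$. It has rank $\nu$, and $C_1=\{\lambda:M^{\mathsf T}\lambda\ge0\}$. Fix a unit vector $\lambda^0\in\operatorname{int}C_1$, and a vector $\bar h$ such that $\langle\lambda,\bar h\rangle\ge\sigma(\lambda)+|\lambda|$ on $C_2\setminus\{0\}$.

The set $\mathscr A=\{k\in C_2^*:\langle\lambda^0,k\rangle=1\}$ is compact and lies in $\operatorname{int}C_1^*=M(\operatorname{int}\mathbb R^l_+)$. A partition of unity gives a continuous positive right inverse of $M$ on $\mathscr A$. Approximating its component in $\ker M$, we obtain a polynomial map $\mathscr L:\mathbb R^\nu\to\mathbb R^l$ with $M\mathscr L(k)=k$ and $\mathscr L>0$ on $\mathscr A$.

For $h\in\mathscr V\cup\Sigma$, put

$$w=\langle\lambda^0,\bar h-h\rangle,\qquad a=\mathscr L\big((\bar h-h)/w\big),\qquad f=wa. \tag{6}$$

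By (2a) and the convexity of $\sigma$, we have $w\ge1$ and $(\bar h-h)/w\in\mathscr A$. So the components of $a$ lie between two positive constants. Moreover, $Mf=\bar h-h$.

Let $\Pi_\lambda$ be the orthogonal projector of $\mathbb R^l$ onto $\mathbb RM^{\mathsf T}\lambda$, and put $\Pi=\Pi_\lambda$ at a point with normal $\lambda$. Then $\Pi\,df=0$ on tangent vectors.

**Lemma 3.1.** There is an odd integer $r\ge3$ such that $w^{2/r}\Pi a$ is bounded on $\mathscr V$.

**Proof.** We may assume that $w$ is unbounded. For large $t$, let $m(t)$ be the supremum of $|\Pi a|$ on $\mathscr V\cap\{w=t\}$. Choose a semialgebraic arc in $\mathscr V$ on which $w=t$ and $|\Pi a|\ge m(t)/2$. It is analytic for large $t$. Since $a$ is bounded, its Puiseux expansion gives $ta'(t)=O(t^{-\gamma})$ for some $\gamma>0$. From $\Pi(ta)'=0$, we get $m(t)=O(t^{-\gamma})$. Take $r\ge2/\gamma$. □

Put

$$\rho=w^{-1/r},\qquad c=\Pi a/\rho^2. \tag{7}$$

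Then $(a,\Pi,\rho,c)$ is bounded on $\mathscr V$.

We use Hironaka's theorem (Ref. 10): an irreducible variety over $\mathbb R$ is the target of a projective birational morphism from a smooth variety, which is an isomorphism over its smooth locus. The use of normalization below follows Artin and Mazur (Ref. 11).

**Lemma 3.2.** There exist a compact nonsingular real algebraic set $Y_0$, regular maps $a,\Pi,\rho,c$ on it, and an analytic open embedding $\iota:\Omega_1\to Y_0^+=\{\rho>0\}$, with the following properties.

(i) On $Y_0$, we have $a>0$, $\rho\ge0$ and $\rho^2c=\Pi a$. Each value of $\Pi$ is some $\Pi_\lambda$, $\lambda\neq0$.

(ii) On $Y_0^+$, put $w=\rho^{-r}$, $f=wa$ and $h=\bar h-Mf$. Then $\Pi\,df=0$. At $\iota(\lambda)$, we have $h=\nabla\sigma(\lambda)$ and $\Pi=\Pi_\lambda$.

(iii) If $\lambda\in\Omega_1$ and $\Pi(y)=\Pi_\lambda$, then $y=\iota(\lambda)$.

(iv) If $\lambda\in\Omega_1$ and $y\in Y_0^+\setminus\{\iota(\lambda)\}$, then $\langle\lambda,h(y)\rangle<\sigma(\lambda)$.

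**Proof.** Let $\Psi(\lambda)$ be the value of $(a,\Pi,\rho,c)$ at $\nabla\sigma(\lambda)$. This is an analytic semialgebraic embedding of $\Omega_1$, because $\Pi_\lambda$ determines $\lambda$ analytically. Let $W$ be the Zariski closure of its image, an irreducible variety of dimension $\nu-1$. Let $\pi:\tilde W\to W$ be the normalization followed by Hironaka's resolution, and let $Y_0$ be the set of real points of $\tilde W$. As $\tilde W$ is smooth and quasi-projective, $Y_0$ can be embedded as a nonsingular algebraic subset of a Euclidean space (Ref. 8, Chapter 3). The maps $a,\Pi,\rho,c$ are the components of $\pi$.

Each germ of $\Psi(\Omega_1)$ complexifies to a smooth analytic branch of $W$, invariant under conjugation. Normalization separates the branches and does not alter a smooth one, and the resolution does not alter smooth points. So $\Psi$ lifts to an open embedding $\iota$.

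There is a nonempty Zariski open set $W'\subset W$, over which $\pi$ is an isomorphism, on which $\rho\neq0$, $P(h)=0$ and $\nabla P(h)\ne0$, and on which the algebraic identities defining $a,\Pi,\rho,c$ in terms of $h$ hold. Since $r$ is odd, every real point of $W'$ is the value of $(a,\Pi,\rho,c)$ at a point of $\mathscr V$. Call the points of $Y_0$ over $W'$ *generic*. They are dense in $Y_0$, because $\tilde W$ is smooth and irreducible. Hence $\pi(Y_0)$ is bounded. As $\pi$ is proper, $Y_0$ is compact. Density also gives (i), (ii), and the weak form of the inequality in (iv).

Let generic points $y_i$ tend to $y$. If $\Pi(y)=\Pi_\lambda$ with $\lambda\in\Omega_1$, then for large $i$ the point $h(y_i)$ has a normal $\lambda^i\in\Omega_1$, and $\lambda^i\to\lambda$. By (3), $h(y_i)=\nabla\sigma(\lambda^i)$. Hence $y_i=\iota(\lambda^i)$, and (iii) follows.

If equality holds in (iv), then $h(y)=\nabla\sigma(\lambda)$ by (4). By (2c), $h(y_i)\in\Sigma$ for large $i$. So again $y_i=\iota(\lambda^i)$ with $\lambda^i\to\lambda$, and $y=\iota(\lambda)$. □

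**Definition 3.1.** A smooth function on a manifold has a *well* at $y$ iff it vanishes at $y$, is positive elsewhere, and has positive definite Hessian at $y$. A vector function has a well at $y$ iff all its components do.

Wells at $y$ are preserved by convex combinations and by multiplication by positive smooth functions.

Let $O\subset Y_0^+$ be the image under $\iota$ of a small relatively compact open neighborhood of $C_1\cap\Omega_1$. On $\operatorname{cl}O$, we can define

$$\mu(\iota(\lambda))=M^{\mathsf T}\lambda/\langle\mathbf 1,M^{\mathsf T}\lambda\rangle .$$

By Lemma 3.2(iii), at every point outside $O$ the range of $\Pi$ is spanned by a vector with entries of both signs.

**Lemma 3.3.** There is $\varepsilon>0$ such that, for all $y\in O$, the following function of $y'\in Y_0^+$ has a well at $y$:

$$\varepsilon\,[w(y')-w(y)]\,[f(y')-f(y)]+[1+\varepsilon w(y)]\,\langle\mu(y),f(y')-f(y)\rangle\,\mathbf 1. \tag{8}$$

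**Proof.** For $y=\iota(\lambda)$, the scalar product is a positive multiple of $\sigma(\lambda)-\langle\lambda,h(y')\rangle$. By Lemma 3.2(iv), it is positive for $y'\ne y$. At $y'=\iota(\lambda')$, this difference equals

$$\sigma(\lambda)-\sigma(\lambda')-\langle\nabla\sigma(\lambda'),\lambda-\lambda'\rangle.$$

So the scalar product has a well at $y$.

If $w(y')$ exceeds a suitable constant $w_0$, then the first term of (8) is positive too. The set $\{w\le w_0\}$ is compact. On it, uniformly for $y\in\operatorname{cl}O$, the scalar product is at least a positive multiple of $|y'-y|^2$, while the first term is $O(\varepsilon|y'-y|^2)$. □

We now enlarge the list of coordinates. Append $a,\Pi,\rho,c$ to the coordinates of $Y_0$, and call the resulting coordinates $y^0$. Let $q^0$ be a vector of generators of the ideal of $Y_0$. Its Jacobian $J$ has constant rank on $Y_0$, so that the Moore–Penrose inverse $J^+$ is regular there. The functions

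$$\chi=\frac1{1+\varepsilon w}=\frac{\rho^r}{\rho^r+\varepsilon},\qquad\chi f=\frac a{\rho^r+\varepsilon}$$

are regular on $Y_0$ too.

The Positivstellensatz (Ref. 8, Section 4.4) says that a polynomial $g$ which is nonnegative on a real algebraic set satisfies $gS_1=g^{2k}+S_2$ there, for some $k$ and some sums of squares $S_1,S_2$. Thus, on the part where $g>0$,

$$g=S_1(g^{2k}+S_2)/S_1^2\ \text{ is a sum of squares of regular functions.} \tag{9}$$

Take $(1,y^0,J^+,\chi,\chi f)$ as new coordinates. Apply (9) to a large constant minus their squared norm, append the regular functions so obtained, and rescale. This gives a compact nonsingular algebraic set $Y$, isomorphic to $Y_0$, on which

$$|y|=1,\qquad y_1=\kappa>0\ \text{ is constant},$$

and on which $y^0,J^+,\chi,\chi f$ are given by linear maps of $y$. We identify $Y$ with $Y_0$ and write $Y^+$ for $Y_0^+$.

## 4. A Polynomial with Prescribed Stationary Values

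The next lemma is a form of a known convexification device (Refs. 12 and 13).

**Lemma 4.1.** Let $\alpha$ be smooth and positive on a set not containing $0$, and let $|x||\nabla\alpha|+|x|^2\|\nabla^2\alpha\|\le L\alpha$ there. For all $N$ beyond a bound depending only on $L$, we have on that set

$$\nabla^2(|x|^N\alpha)\succeq|x|^{N-2}\alpha I.$$

**Proof.** Let $e$ be a unit vector, and put $\tau=\langle x,e\rangle/|x|$. The second derivative in direction $e$, divided by $|x|^{N-2}\alpha$, is at least

$$N+N(N-2)\tau^2-2NL|\tau|-L\ \ge\ N-L-NL^2/(N-2).\qquad\square$$

**Lemma 4.2.** There exist a space $\mathbb R^n$ with coordinates $x=(s,y)$, a set $Z\subset\mathbb R^n$, and a polynomial map $G:\mathbb R^n\to\mathbb R^l$ of even degree $d\ge6$, such that:

(i) $Z$ is the graph of a smooth map $s(y)$ over $Y^+$. It is the zero set of finitely many polynomials $q_i$, whose differentials span the conormal space at each of its points.

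(ii) $G=f$ and $\Pi\,DG=0$ at each point of $Z$.

(iii) The part of degree $d$ of each component of $G$ has positive definite Hessian outside the origin.

In (ii), $DG$ is the full Jacobian, not only its restriction to the tangent space of $Z$.

**Proof.** As in Fletcher's penalty function (Ref. 14), use one Newton step,

$$\omega(y)=y^0-J^+q^0(y^0).$$

This is a polynomial in $y$. At a point of $Y$, it equals $y^0$, and its differential $(I-J^+J)\,dy^0$ takes all its values in the tangent space of $Y_0$.

Regard $a$ and $\rho$ as linear in $y^0$, and $c$ as linear in $y$. Let $q_Y$ be the sum of the squares of a set of equations of $Y$. Put

$$A(y)=a(\omega(y))+Lq_Y(y)\mathbf 1,\qquad U(y)=\rho(\omega(y)),$$

$$\Phi(\xi,y)=\xi^rA(y)-r\,\xi^{r-2}\,[\xi U(y)-1]\,c(y).$$

Let $y\in Y^+$ and $\xi=1/\rho$. Then $\Phi=f$. Since $c=\xi^2\Pi a$, we also have

$$\Pi\,D\Phi=r\xi^{r-1}\Pi a\,d\xi+\xi^r\Pi\,dA-r\xi^r\Pi a\,(\rho\,d\xi+\xi\,dU)=\xi^r(\Pi\,dA-r\xi\,\Pi a\,dU).$$

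The last expression is $\Pi\,d(\rho^{-r}a)$ composed with $D\omega$. It vanishes by Lemma 3.2(ii).

By (9), $\rho=|\zeta|^2$ on $Y^+$, for a regular column vector $\zeta$. Let $s$ range over the matrices of the size of $\zeta y^{\mathsf T}$, with the Euclidean norm. For an odd integer $p$, define $Z$ by

$$y\in Y,\qquad\rho(y)|s|^{2p}=1,\qquad\rho(y)|s|^{p-1}s=\zeta(y)y^{\mathsf T}. \tag{10}$$

After the denominator of $\zeta$ is cleared, these are polynomial equations. Their solutions are

$$y\in Y^+,\qquad s=\rho^{-(p+1)/(2p)}\zeta y^{\mathsf T}.$$

The last equation in (10) has invertible differential with respect to $s$. This proves (i).

Let $e_1$ be the first unit vector, and put

$$\hat y(s)=s^{\mathsf T}s\,e_1/(\kappa|s|^2).$$

On $Z$, we have $\hat y(s)=y$. The range of $\hat y$ is compact and does not depend on $p$. Since $A=a>0$ on $Y$, we can fix $L$ so that $A>0$ on this range. Put

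$$G^0(s)=\Phi(|s|^{2p},\hat y(s)).$$

Every term of $\Phi$ is divisible by $\xi$, so $G^0$ is a polynomial for large $p$. It satisfies (ii) by the chain rule. It has degree $d=2pr$, with leading part

$$H(s)=|s|^dA(\hat y(s)).$$

By Lemma 4.1, for large $p$, every $H_j$ has positive definite Hessian at every $s\ne0$. Fix such an odd $p$.

It remains to obtain growth in the variables $y$. With $k=d/2$, put

$$\Theta=\sum_{i=2}^k\binom ki|s|^{2(k-i)}(|y|^2-1)^i+k|s|^{2k-2}|y-\hat y(s)|^2 .$$

This polynomial vanishes on $Z$ together with its gradient, and its leading part is $|x|^d-|s|^d$. Choose $\delta>0$ so small that all $H_j-\delta|s|^d$ are convex. Then $G=G^0+\delta\Theta\mathbf 1$ satisfies (ii) and (iii). □

By (iii), $\nabla^2G_j(x)\succeq(c_1|x|^{d-2}-c_2)I$, with positive constants $c_1,c_2$. By homogeneity and compactness, there is $c_3>0$ such that

$$\int_0^1(1-t)|x+te|^{d-2}dt\ge c_3|x|^{d-2},\qquad\forall x,e\in\mathbb R^n.$$

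Taylor's formula therefore gives a radius $R_0$ such that

$$x'\mapsto G(x')-G(x)-DG(x)(x'-x)\ \text{ has a well at }x,\qquad\text{if }|x|\ge R_0. \tag{11}$$

## 5. Smooth Convexification

We identify $Z$ with $Y^+$, and write $z=(s,y)$ and $z'=(s',y')$ for its points.

**Lemma 5.1.** There is a smooth field $B$ of $l\times n$ matrices on $Z$, equal to $DG$ outside a compact set, such that, for every $z\in Z$, we have $\Pi(z)B(z)=0$ and the function

$$\Delta(z')=f(z')-f(z)-B(z)(z'-z),\qquad z'\in Z,$$

has a well at $z$.

**Proof.** For each $z$, the requirements on $B(z)$ define a convex set. For $|z|>R_0$, they are met by $DG(z)$, because of (11). The rest of $Z$ is compact. By a partition of unity, it suffices to find a smooth solution near each point.

*Points of $O$.* Define a linear map of $x'=(s',y')$ by

$$B(z)x'=\chi(y)^{-1}\,[I-\mathbf 1\mu(y)^{\mathsf T}]\,[(\chi f)(y')-\chi(y')f(y)].$$

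Its values are orthogonal to $\mu(y)$, and $B(z)z=0$. A direct computation shows that $[1+\varepsilon w(y')]\Delta(z')$ is the function (8). Thus Lemma 3.3 applies.

*Points outside $O$.* At such a point, $\ker\Pi$ contains a strictly positive vector $b^0$. So $b(z)=(I-\Pi(z))b^0$ is positive on a compact neighborhood of the point. Let $B_0(y)$ be $df$ composed with the orthogonal projector onto the tangent space of $Y$ at $y$. Since $f$ is smooth and positive on $Y^+$, there is $L_1$ such that

$$f(y')-f(y)-B_0(y)(y'-y)\ge-L_1|y'-y|^2\mathbf 1,$$

for all $y$ in that neighborhood and all $y'\in Y^+$. Put

$$B(z)x'=B_0(y)y'+2L_2\langle y,y'\rangle\,b(z).$$

Then $\Pi B=0$. Since $Y$ lies on the unit sphere, the last term adds $L_2|y'-y|^2b(z)$ to $\Delta$. A large $L_2$ gives a well. □

The next step follows the method used to extend strictly convex submanifolds and functions (Refs. 15 and 16).

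**Lemma 5.2.** There is a smooth map $\tilde G:\mathbb R^n\to\mathbb R^l$, equal to $G$ outside a compact set, such that $\tilde G=f$ and $D\tilde G=B$ on $Z$, and such that all its components have positive definite Hessian everywhere.

**Proof.** Consider one component $g=G_j$. On $Z$, the field $B_j-Dg$ is conormal and has compact support. A tubular neighborhood gives a smooth function $\phi$, with compact support, which vanishes on $Z$ and has this differential there.

Take $R_1>R_0$ such that the support of $\phi$ lies in $\{|x|<R_1\}$. Let $\theta\ge0$ be a smooth function with compact support, equal to $1$ near $\{|x|\le R_1\}$. Put

$$g_1=g+\phi+L\theta\sum_iq_i^2 .$$

By Lemma 5.1, the Hessian of $g+\phi$ is positive definite on the tangent spaces of $Z$. So, for large $L$, $\nabla^2g_1$ is positive definite at the points of $Z$ with $|x|\le R_1$. At the other points of $Z$, this follows from (11).

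For large $R_2$, the function $g_1$ equals $g$ near $\{|x|\ge R_2\}$. Consider the compact set

$$S=(Z\cap\{|x|\le R_2\})\cup\{|x|=R_2\}.$$

The tangent plane of $g_1$ at any point of $S$ lies strictly below $g_1$ at all other points of $S$. For base points with $|x|\ge R_1$, this is (11). For the other base points, it follows from Lemma 5.1 and, if $R_2$ is large, from the superlinear growth of $g$.

Use Taylor's formula for nearby pairs of points, and continuity for the other pairs. We obtain $\gamma>0$ and a compact neighborhood $S'$ of $S$ such that

$$g_1(x')\ge g_1(x)+\langle\nabla g_1(x),x'-x\rangle+\gamma|x'-x|^2,\qquad\forall x,x'\in S'.$$

For $x'\in\mathbb R^n$, let $g_2(x')$ be the maximum of the right-hand side over $x\in S'$. Then $g_2=g_1$ on $S'$, and $g_2-\gamma|\cdot|^2$ is convex.

A mollification $g_3$ of $g_2$ has Hessian at least $2\gamma I$. Let $\theta'$ be a cutoff function equal to $1$ near $S$ and supported in $\operatorname{int}S'$. If the mollification is fine enough, $g_3$ is $C^2$-close to $g_1$ on the support of $\theta'$. Then $g_3+\theta'(g_1-g_3)$ has Hessian at least $\gamma I$ and equals $g_1$ near $S$. Define $\tilde G_j$ as this function for $|x|\le R_2$, and as $g$ elsewhere. □

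## 6. Return to Polynomials

A direct polynomial approximation of $\tilde G$ would raise the degree and lose the control at infinity. We avoid this by introducing a variable $t$ in which the corrections have degree at most two, while $G$ has degree $d$. Then $t$ is replaced by a high power of the norm.

**Lemma 6.1.** Let $\gamma_0,\dots,\gamma_d$ be polynomials. Assume that $\nabla^2\gamma_0$ is positive definite on $\{|x|\le R\}$, that $\gamma_1,\dots,\gamma_d$ are positive on $\{|x|=R\}$, and that $\gamma_d$ is homogeneous. Then

$$\sum_{i=0}^d(|x|/R)^{2ki}\gamma_i(x)$$

is strongly convex for all large integers $k$.

**Proof.** Let $R=1$. Choose $0<\delta<1$ such that $\nabla^2\gamma_0$ is positive definite for $|x|\le1+\delta$, and such that $\gamma_1,\dots,\gamma_d$ are positive on the shell $1-\delta\le|x|\le1+\delta$.

For $|x|\le1-\delta$, the terms with $i\ge1$ tend to zero in the $C^2$ norm. On the shell, they have positive definite Hessians by Lemma 4.1. For $|x|\ge1+\delta$, the same lemma bounds the Hessian of the last term from below by $c_1|x|^{2kd-2}I$. The other Hessians have norm at most $c_2k^2|x|^{2k(d-1)+c_3}$. The constants do not depend on $k$, so the last term dominates uniformly for large $k$. □

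**Proof of Theorem 1.1(ii).** Call a map $m:\mathbb R^n\to\mathbb R^l$ *null* iff $m=0$ and $\Pi\,Dm=0$ on $Z$. The map $E=\tilde G-G$ is null and has compact support. Extend $\Pi$ linearly to $\mathbb R^n$, and write

$$E=(I-\Pi)E+\Pi E.$$

Here $E$ vanishes on $Z$, and $\Pi E$ vanishes on $Z$ together with its differential. By Lemma 4.2(i), Taylor's formula in local coordinates and a partition of unity, we get a finite sum

$$\tilde G=G+\sum_m\beta_m m. \tag{12}$$

The $\beta_m$ are smooth functions with compact support. The $m$ are the null polynomial maps $q_i(I-\Pi)e_j$ and $q_iq_{i'}e_j$, where the $e_j$ are the unit vectors of $\mathbb R^l$.

Let $\eta(x)=y_1/\kappa$, a linear form equal to $1$ on $Z$. Write $T=1+t$, and put

$$p_i(\eta)=\eta+\dots+\eta^i,\qquad p_0=0,$$

$$\epsilon_i(\eta,t)=1-t\,[\,p_i(\eta)-\eta\,p_i'(\eta)(\eta T-1)\,].$$

We have $T^{-i}=1-t\,p_i(1/T)$. Near the curve $\eta T=1$, we also have

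$$1/T=\eta-\eta(\eta T-1)+O((\eta T-1)^2).$$

Hence $\epsilon_i$ and $T^{-i}$ have the same value and the same differential on that curve.

Split each $m$ into homogeneous parts, $m=m_0+\dots+m_N$, and define

$$\hat m(x,t)=\sum_{i=0}^N\epsilon_{N-i}(\eta(x),t)\,m_i(x).$$

This polynomial has degree at most two in $t$, and $\hat m(x,0)=m(x)$. If $Tx\in Z$, then $\eta(x)T=1$. At such a point, $\hat m$ has the same value and differential as $T^{-N}m(Tx)$. Therefore,

$$\hat m(x,t)=0,\qquad\Pi(Tx)\,D_{(x,t)}\hat m(x,t)=0,\qquad\text{if }Tx\in Z. \tag{13}$$

Let $G^{[d]}$ be the leading part of $G$. Its components are positive outside the origin. The coefficient of $t^i$ in $G((1+t)x)$ has leading part $\binom di G^{[d]}(x)$. Choose $R$ so large that all these coefficients are positive on $\{|x|=R\}$, and that all $\beta_m$ are supported in $\{|x|<R\}$.

Approximate the $\beta_m$ by polynomials $\beta_m^*$ in the $C^2$ norm on $\{|x|\le R\}$, and put

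$$\Gamma(x,t)=G((1+t)x)+\sum_m\beta^*_m(x)\hat m(x,t)=\sum_{i=0}^dt^i\,\Gamma_i(x).$$

Take the approximation close enough. By (12), the components of $\Gamma_0$ then have positive definite Hessians on the ball. The maps $\Gamma_1,\dots,\Gamma_d$ are positive on its boundary, where the $\beta_m$ vanish. Finally, $\Gamma_d=G^{[d]}$, because $d>2$. By Lemma 6.1, for large $k$, all components of the polynomial map

$$G^*(x)=\Gamma(x,t(x)),\qquad t(x)=(|x|/R)^{2k},$$

are strongly convex. Define

$$F=\bar h-MG^*. \tag{14}$$

Let $\lambda\in\Lambda$. Since $M^{\mathsf T}\lambda>0$, the function $\langle\lambda,F\rangle$ is strongly concave. Let $z\in Z$ correspond to $\iota(\lambda/\lambda_1)$. The map $x\mapsto(1+t(x))x$ is onto $\mathbb R^n$, so some $x$ is sent to $z$. By (13) and Lemma 4.2(ii),

$$G^*(x)=f(z),\qquad\Pi_\lambda\,DG^*(x)=0.$$

Thus $x$ is a stationary point of $\langle\lambda,F\rangle$, and $F(x)=\nabla\sigma(\lambda)$. The maximum is therefore $\langle\lambda,\nabla\sigma(\lambda)\rangle=\sigma(\lambda)$. □

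## 7. Consequences and Examples

**Corollary 7.1.** Let $\sigma$ be admissible on $\Omega$ and satisfy (2). Let $C\ne\mathbb R^\nu$ be a closed convex cone with $C^*\setminus\{0\}\subset\Omega$. Then

$$\{h:\langle\lambda,h\rangle\le\sigma(\lambda),\ \forall\lambda\in C^*\setminus\{0\}\}$$

is the conic extension of the image of a polynomial $C$-function on some $\mathbb R^n$.

**Proof.** Apply Theorem 1.1(ii) to the unit vectors of $C^*$. The set $\mathscr E$ is convex by Lemma 3.1 of Ref. 1. It is closed, because $\langle\lambda,F\rangle$ tends to $-\infty$ at infinity for $\lambda\in C^*\setminus\{0\}$. Its support function equals $\sigma$ on $C^*\setminus\{0\}$ and $+\infty$ outside $C^*$. □

**Corollary 7.2.** Let $F$ be a polynomial $C$-function on $\mathbb R^n$, and let $X\subseteq\mathbb R^n$ be a nonempty polyhedron, possibly the whole space. Let $Q$ be a polynomial whose real zero set is compact and contains no zero of $\nabla Q$. Then the frontier of $F(X)-C$ contains no open piece of $\{Q=0\}$ with nonzero Gaussian curvature. In particular, it contains no open piece of a sphere.

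**Proof.** Such a piece would make the support function admissible on a cone $\Omega\subset C^*$. By Ref. 9, each $\langle\lambda,F\rangle$, $\lambda\in\Omega$, attains its maximum over $X$ in the relative interior of some face. By semialgebraicity, one face serves for a whole open subcone. By concavity, the maximum over $X$ is then the maximum over the affine hull of that face. So Theorem 1.1(i) applies on a smaller $\Omega$.

The polynomial $P$ is a factor of $Q$, and hence $\mathscr V$ is compact. A minimum point of $\langle\lambda,\cdot\rangle$ on $\mathscr V$ has normal $\lambda$ and differs from $\nabla\sigma(\lambda)$. This contradicts (3). □

In the examples, $\nu=2$ and $h=(u,v)$.

**Example 7.1.** An arc of a circle satisfies (2a) and (2c), but not (2b). The obstruction needs concavity: polynomial data and a convex $\mathscr E$ are not enough. Indeed, let $C=\mathbb R^2_+$ and

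$$F(x)=\tfrac12(3-|x|^2)\,x-(|x|^2-1)^2\mathbf 1,\qquad x\in\mathbb R^2 .$$

This map fixes the unit circle. For a unit vector $\lambda\ge0$ and $t=|x|$, we have

$$\langle\lambda,F(x)\rangle\le\tfrac12t|3-t^2|-(t^2-1)^2\le1.$$

So $\mathscr E=\{|h|\le1\}-\mathbb R^2_+$. By Corollary 7.2, no pair of concave polynomials on any $\mathbb R^n$ has this conic extension.

**Example 7.2.** Consider the pear-shaped quartic $v^2=u^3(1-u)$. It is compact, and its only singular point is a cusp at the origin. The function $u$ attains its maximum only at $(1,0)$, where the curvature is nonzero. No other point of $\mathscr V$ has normal $(1,0)$, and at the cusp the normal line tends to $\mathbb R(0,1)$. By compactness, (2) holds on a narrow cone around $(1,0)$. Hence an arc around $(1,0)$ does occur in the frontier of $\mathscr E$, for a polynomial cone function.

**Example 7.3.** Let $p>q\ge1$ be coprime. Let $\Sigma$ be the curve $u=-v^{p/q}$, $v>0$, so that $\Omega$ is the open positive quadrant. The real algebraic curve is $(u,v)=(-t^p,t^q)$, $t\in\mathbb R$, with normal $(1,(p/q)t^{p-q})$.

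If $p$ is odd, (2a) fails as $t\to-\infty$, on every subcone. Thus the perturbation function

$$\psi(b)=\inf\{\varphi(x):g(x)\ge b,\ x\in\mathbb R^n\},$$

with $\varphi$ and $-g$ convex polynomials, cannot equal $b^{3/2}$ or $b^3$ on any interval of positive numbers. For $p/q=3/2$, only (2a) fails.

If $p$ is even, then $\mathscr R$ lies in the nonpositive quadrant and has no normal in $\Omega$. So (2) holds. Hence $b^{4/3}$, for instance, is obtained on any compact interval of positive numbers, from a polynomial problem whose Lagrangian is convex for the corresponding multipliers.

For $p/q=4/3$, no single map $F=(-\varphi,g)$ works on all of $\Omega$. Otherwise, $\varphi$ and $-g$ would be convex, and

$$\inf_x[\varphi(x)-\lambda g(x)]=-c_0\lambda^4,\qquad\forall\lambda>0, \tag{15}$$

with $c_0>0$. Then $\varphi\ge0$, and $g$ is positive at some point $x^1$. By convex duality, $\psi(0)=0$. By Ref. 9, this value is attained at some $x^0$. At $x^0+t(x^1-x^0)$, $0\le t\le1$, we have $g\ge c_1t$ and $\varphi\le c_2t^2$, with positive constants. So the infimum in (15) is at most $-c_3\lambda^2$ for small $\lambda$, with $c_3>0$, a contradiction. Compactness is therefore needed in Theorem 1.1(ii).

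**Example 7.4.** Consider the curve

$$u=-(t^2-t)^2-(t^2-t)^4,\qquad v=\int_0^t(\tau-1)(2\tau-1)(1+10\tau^2)\,d\tau .$$

The degrees $8$ and $5$ are coprime, so the parametrization is birational and covers $\mathscr V$. Let $\Sigma$ be a short arc around $t=0$. The slope

$$-u'/v'=2t\,[1+2(t^2-t)^2]/(1+10t^2)$$

is small only for small $t$, which gives (2b). Near $t=1$, we have $u\sim-(t-1)^2$ and $v\sim\frac{11}2(t-1)^2$. Away from $t=0$ and $t=1$, the function $u$ is negative and $v/u$ is bounded. This gives (2a). However, the cusp at $t=1$ touches $\Sigma$ at the origin. So only (2c) fails.

## 8. Concluding Remarks

For polynomial cone functions on the whole space, the convexity asserted in Lemma 3.1 of Ref. 1 can be supplemented by the three conditions (2). Along admissible pieces of the frontier, and on compact sets of multipliers, no further restriction exists. The conditions are global: an arbitrarily small piece determines the whole hypersurface $\mathscr V$, and remote parts of $\mathscr V$ decide whether the piece can occur.

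By (14), the realizations are affine images of vectors of ordinary convex polynomials. Hence, in the same range, general cone functions produce no frontier beyond those produced by such vectors.

Two matters are not settled here. The construction gives no explicit bound on the degree or on the number of variables. Also, Theorem 1.1 does not treat the multipliers at which the support function is not analytic or has a Hessian of rank less than $\nu-1$. Example 7.3 shows that further obstructions appear there.
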